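\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eop}{\ \ \ $\diamondsuit$\medskip}

\title{\bf Best possible stochastic bounds for losses in the
$GI/M/1/n$ queue with a given load at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among all $GI/M/1/n$ queues with a given load $\rho\le1$, the
$D/M/1/n$ queue has the stochastically smallest number of losses
during a busy period. This holds for every $n$ and needs no ageing
assumption. For $\rho\le1$ and NBUE interarrival times, the $M/M/1/n$
queue has the stochastically largest number. Together these results
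give the best two-sided stochastic inequality in terms of the load for
the classes IHR, NBU and NBUE. For every $\rho>1$ and all large $n$,
both bounds fail and no interarrival distribution is stochastically
minimal.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:1}

The aim of this paper is to find how far the stochastic inequalities
of Abramov \cite{A01,A05} for the $GI/M/1/n$ queue can be improved
when the load is given. The inequalities concern the number $L_n$ of
customers lost during a busy period.

We write $A/M/1/n$ for the queue with $n\ge0$ waiting places, service
rate $\mu$ and interarrival distribution $A(x)$. This distribution has
mean $1/\lambda\in(0,\infty)$ and Laplace--Stieltjes transform
$\widehat A(s)$, and the load is $\rho=\lambda/\mu$. Superscripts $D$
and $M$ mark quantities belonging to deterministic and exponential
interarrival times \emph{with the same load}. An interarrival time
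$\tau$ is NBUE (NWUE) if $\EE[(\tau-x)^+]$ is at most (at least)
$\EE[\tau]\PP[\tau>x]$ for all $x\ge0$. For the other classes see
\cite{St}. We have IHR $\subset$ NBU $\subset$ NBUE and DHR $\subset$
NWU $\subset$ NWUE, and the deterministic and exponential
distributions are both IHR.

For IHR interarrival times and $\rho\le1$, the main result of
\cite{A05} reads
\begin{equation}\label{1.1}
Z_{n+1}\le_{st}L_n\le_{st}Y_{n+1}.
\end{equation}
Here $\{Z_n\}$ is the Galton--Watson process with one ancestor and
geometric offspring of mean $\widehat A(\mu)/(1-\widehat A(\mu))$, and
$\{Y_n\}$ counts level crossings in the queue with infinitely many
waiting places. For the whole class IHR at load $\rho$, the left side
guarantees
\begin{equation}\label{1.2}
\EE[L_n]\ge(\ee^{1/\rho}-1)^{-(n+1)}.
\end{equation}

Our main result is that, for $\rho\le1$, all $n$ and \emph{every}
distribution $A(x)$,
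\begin{equation}\label{1.3}
L_n\ge_{st}L_n^D.
\end{equation}
Explicitly, for $k\ge1$,
\[
\PP[L_n\ge k]\ge\frac{(w_n^D)^{k-1}}{(w_{n+1}^D)^{k}},\qquad
w_0^D=1,\quad
w_m^D=\sum_{i=1}^m\ee^{i/\rho}\frac{(-i/\rho)^{m-i}}{(m-i)!}
\quad(m\ge1).
\]
For $\rho=1$ the resulting lower bound on $\EE[L_n]$ tends to $1/2$ as
$n\to\infty$, whereas \eqref{1.2} tends to zero exponentially fast.

If $\rho\le1$ and $A(x)$ is NBUE, we obtain the two-sided inequality
\begin{equation}\label{1.4}
L_n^D\le_{st}L_n\le_{st}L_n^M.
\end{equation}
Its right side is generation $n+1$ of an ordinary Galton--Watson
process with geometric offspring of mean $\rho$. Both sides are
attained within the class IHR, so no bounds depending only on $\rho$
and $n$ can be better. (The bounds \eqref{1.1} use more information
about $A(x)$, and for a particular distribution they can be closer
than \eqref{1.4}.) The restriction on the load is exact: for each
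$\rho>1$ and all large $n$, the variables $L_n^D$ and $L_n^M$ are not
stochastically comparable.

The closest earlier results concern means and loss probabilities.
Wolff \cite{W} showed that $\EE[L_n]\le1$ for NBUE arrivals and
$\rho\le1$, with general service times; see also \cite{PRX}. Miyazawa
\cite{M} proved that the stationary loss probability of the $GI/M/1/n$
queue increases with the interarrival time in the convex order; see
also \cite{MS}. That probability equals $\PP[L_n\ge1]$, so the case
$k=1$ of the bound above is due to him. For queues with unlimited
waiting room, the optimality of periodic arrivals is classical
\cite{R,H}.

Inequality \eqref{1.3} is not an instance of a convex order
comparison, because $L_n$ is not stochastically monotone in that order
(Remark \ref{rem:cx}). We reduce \eqref{1.3} to Jensen's inequality
when $\rho\le1/1.15$. Closer to the critical load, the functions in
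this reduction need not be convex. There we estimate their
oscillations through the complex roots of $z=\ee^{(z-1)/\rho}$, and
control their total effect by an inequality for the expected numbers
of visits to the different levels.

There are four sections. Section \ref{sec:2} expresses the
distribution of $L_n$ through crossing probabilities. Section
\ref{sec:3} contains the upper bound and the counterexamples. Section
\ref{sec:4} is devoted to the lower bound. Sections \ref{sec:4.1} and
\ref{sec:4.2} prepare the estimates, and Section \ref{sec:4.3} gives
the main result, Theorem \ref{th:main}, with consequences for the
queue length and for the $M/GI/1/n$ queue.

\section{Losses and crossing probabilities}\label{sec:2}

Choose the unit of time so that $\mu=1$, and put $d=\EE[\tau]=1/\rho$.
Let $N$ be the number of points of an independent Poisson process of
rate 1 in $[0,\tau]$. We use the notation
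\[
p_j(t)=\ee^{-t}\frac{t^j}{j!},\qquad
a_j=\PP[N=j]=\EE[p_j(\tau)],\qquad b_j=\frac{a_j}{1-a_1},
\]
together with $\bar a_j=\PP[N>j]$ and
$a(z)=\sum_ja_jz^j=\widehat A(1-z)$. Note that $a_0>0$, $a_1\le1/\ee$
and $\EE[N]=d$. Following Tak\'acs \cite{T}, define
\begin{equation}\label{2.1}
w_0=1,\qquad w_k=\sum_{j=0}^ka_jw_{k+1-j}\quad(k\ge0).
\end{equation}
Then
\begin{equation}\label{2.2}
\sum_{k\ge0}w_{k+1}z^k=\frac1{a(z)-z}.
\end{equation}
Expansion of \eqref{2.2} gives the formula for $w_m^D$ in the
introduction, and also $w_m^M=1+d+\dots+d^m$.

With unlimited waiting room, the numbers of customers found by
successive arrivals form a Markov chain with transitions
$k\to(k+1-N)^+$. For $n\ge1$, start this chain at $n$ and stop it when
it reaches $0$ or $n+1$. The stopping time has finite mean because
$a_0>0$. Let $r_n$ be the probability of stopping at $n+1$, and put
$r_0=a_0$. We call the $r_n$ \emph{crossing probabilities}. For
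$1\le k\le n$, let $G_n(k)$ be the expected number of visits to $k$,
including the initial one. For all other $k$ put $G_n(k)=0$. For a
sequence $v$, write
\[
(\cA v)_k=\sum_{j=0}^ka_jv_{k+1-j}-v_k.
\]

The next two lemmas are standard. The formula for $r_n$ is Tak\'acs'
ruin formula \cite{T}, and for the stationary distribution see
\cite{M,A07}. We include the short proofs.

\begin{lem}\label{lem:green}
For $n\ge1$ and any real sequence $(v_k)_{k\ge1}$,
\begin{equation}\label{2.3}
r_nv_{n+1}-v_n=\sum_{k=1}^nG_n(k)(\cA v)_k.
\end{equation}
Moreover, $r_n=w_n/w_{n+1}$ for $n\ge0$. For $n\ge1$ the sequence
$H=G_n$ satisfies
\begin{equation}\label{2.4}
H(k)\ge\sum_{j\ge2}b_jH(k+j-1)\qquad\text{for all }k\ge1.
\end{equation}
\end{lem}

\textit{Proof}. Give $v$ the value zero at state $0$. Then
$(\cA v)_k$ is the expected increment of $v$ in one step from $k\ge1$.
Summing the increments up to the stopping time gives \eqref{2.3}. The
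choice $v_k=w_k$ gives $r_nw_{n+1}=w_n$, which also holds for $n=0$ by
\eqref{2.1}.

For $1\le k\le n$, count only the visits to $k$ that are made from
states not below $k$. This gives
$G_n(k)\ge\sum_{j\ge1}a_jG_n(k+j-1)$, which is \eqref{2.4}. For $k>n$
both sides of \eqref{2.4} vanish.\eop

Let $q_n$ be the stationary number of customers found by an arrival,
admitted or not, in the $A/M/1/n$ queue.

\begin{lem}\label{lem:law}
For $n\ge0$, $k\ge1$ and $1\le j\le n+1$,
\begin{align}
\PP[L_n\ge k]&=(r_0r_1\cdots r_n)\,r_n^{k-1}
=\frac{w_n^{k-1}}{w_{n+1}^k},\label{2.5}\\
\PP[q_n\ge j]&=r_nr_{n-1}\cdots r_{n+1-j}
=\frac{w_{n+1-j}}{w_{n+1}}.\label{2.6}
\end{align}
In particular, $\EE[L_n]=1/(w_{n+1}-w_n)$.
\end{lem}

\textit{Proof}. A first loss occurs if and only if the chain, started
at $0$, reaches $1,2,\dots,n+1$ in turn before returning to $0$. Just
after a loss there are $n+1$ customers in the system, as there are
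just after an arrival who finds $n$. So each further loss has
conditional probability $r_n$. This proves \eqref{2.5}.

The stationary equations are
\[
\PP[q_n\ge j]=\sum_{i=0}^{n+1-j}a_i\PP[q_n\ge j+i-1],\qquad
1\le j\le n+1.
\]
By \eqref{2.1} they are satisfied by \eqref{2.6}. The stationary
distribution is unique because $n+1$ can be reached from every
state.\eop

Consequently, an inequality between the crossing probabilities of two
queues that holds for all indices orders both $L_n$ and $q_n$
stochastically.

\section{Comparison with the $M/M/1/n$ queue}\label{sec:3}

\begin{thm}\label{th:upper}
If $\rho\le1$ and $A(x)$ is NBUE (NWUE), then for all $n\ge0$ we have
$r_n\le r_n^M$ ($r_n\ge r_n^M$), and therefore
\[
L_n\le_{st}L_n^M\qquad\Big(L_n\ge_{st}L_n^M\Big).
\]
\end{thm}

\textit{Proof}. Suppose that $A(x)$ is NBUE, and put
$B_k=\sum_{j\ge k}\bar a_j$. If $\Gamma$ is the $(k+1)$st point of the
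Poisson process, then $\bar a_k=\PP[\tau>\Gamma]$ and
$B_{k+1}=\EE[(N-k-1)^+]=\EE[(\tau-\Gamma)^+]$. Hence
\begin{equation}\label{3.1}
B_{k+1}\le d\,\bar a_k,\qquad k\ge0.
\end{equation}
Summation by parts gives, for $k\ge0$,
\[
(\cA w^M)_k=R_k-\bar a_k,\qquad
R_k=d^{k+1}-\sum_{j=0}^k\bar a_jd^{k+1-j}.
\]
Here $R_{-1}=1=B_0/d$ and $R_k=d(R_{k-1}-\bar a_k)$. If
$R_{k-1}\le B_k/d$, then $d\ge1$ and \eqref{3.1} give
\[
R_k\le B_k-d\bar a_k=B_{k+1}-(d-1)\bar a_k
\le\frac{B_{k+1}}d\le\bar a_k.
\]
By induction, $(\cA w^M)_k\le0$ for all $k\ge0$. The case $k=0$ says
that $r_0\le r_0^M$, and \eqref{2.3} gives $r_n\le r_n^M$ for $n\ge1$.
In the NWUE case, \eqref{3.1} and the inequalities derived from it are
all reversed.\eop

For exponential $A(x)$, which is both NBU and NWU, the results of
\cite{A01} show that $L_n^M$ has the distribution of $Z_{n+1}$ with
offspring mean $\rho$. In particular, $\EE[L_n^M]=\rho^{n+1}$.

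\begin{rem}\label{rem:cx}\rm
A less variable interarrival time need not give stochastically fewer
losses. Let $\rho=1$ and let $\tau$ be exponential. Put $\tau'=\tau$
if $\tau>1/2$, and $\tau'=\EE[\tau\mid\tau\le1/2]$ otherwise. Then
$\tau'$ is smaller than $\tau$ in the convex order. The function
$f(t)=\ee^{-t}(1+2t/3)$ is strictly concave on $[0,1/2]$, so
\[
a_0'+\tfrac23a_1'=\EE[f(\tau')]>\EE[f(\tau)]=\tfrac23.
\]
Thus $r_1'=a_0'/(1-a_1')>2/3=r_1^M$. By \eqref{2.5},
$\PP[L_1'\ge k]>\PP[L_1^M\ge k]$ for all large $k$. In particular,
NBUE in Theorem \ref{th:upper} cannot be weakened to being smaller
than the exponential distribution in the convex order.
\end{rem}

We now show that neither side of \eqref{1.4} extends to any load above
one.

\begin{thm}\label{th:over}
Let $\rho>1$. If $A(x)$ is not deterministic, then
$\PP[L_n\ge1]>\PP[L_n^D\ge1]$ for all $n$, while $\EE[L_n]<\EE[L_n^D]$
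for infinitely many $n$. Furthermore,
$\EE[L_n^D]/\EE[L_n^M]\to\infty$. Hence, for all large $n$, the
variables $L_n^D$ and $L_n^M$ are not stochastically comparable, and
no distribution with load $\rho$ makes $L_n$ stochastically smallest.
\end{thm}

\textit{Proof}. Let $\bar a(z)=\sum_j\bar a_jz^j=(1-a(z))/(1-z)$. Put
$u_0=w_1$, and $u_n=w_{n+1}-w_n=1/\EE[L_n]$ for $n\ge1$. By
\eqref{2.2},
\begin{equation}\label{3.2}
\sum_{n\ge0}u_nz^n=\sum_{m\ge0}\bar a(z)^m.
\end{equation}
Therefore $w_{n+1}=\sum_md^m\PP[\xi_1+\dots+\xi_m\le n]$, where the
$\xi_i$ are independent and $\PP[\xi_i\le j]=\EE[\min(N,j+1)]/d$. The
function $t\mapsto\EE[\min(N,j+1)\mid\tau=t]$ has second derivative
$-p_j(t)$, so it is strictly concave. Hence
$\PP[\xi_i\le j]<\PP[\xi_i^D\le j]$ for all $j\ge0$, and
$w_{n+1}<w_{n+1}^D$. This is the first assertion, a strict form of the
comparison in \cite{M}.

For $z>1$ we have $\bar a(z)=(\EE[\ee^{(z-1)\tau}]-1)/(z-1)$, possibly
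infinite. Since $d<1$, there is a unique $\gamma>1$ with
$\bar a^D(\gamma)=1$. Jensen's inequality gives $\bar a(\gamma)>1$. By
monotone convergence, there is $z_0\in(1,\gamma)$ with
$\bar a^D(z_0)<1<\bar a(z_0)$. By \eqref{3.2},
\[
\sum_nu_n^Dz_0^n<\infty,\qquad\sum_nu_nz_0^n=\infty.
\]
So $u_n>u_n^D$ for infinitely many $n$. For exponential $A(x)$ we have
$u_n=\rho^{-n-1}$ for $n\ge1$, so that $z_0\ge\rho$ and
$u_n^D=o(\rho^{-n})$. This proves the assertions about means. Finally,
the first assertion excludes every stochastic minimizer other than the
deterministic distribution, and for large $n$ that one is excluded by
$\EE[L_n^D]>\EE[L_n^M]$.\eop

\section{The best lower bound for the $GI/M/1/n$ loss
system}\label{sec:4}

In this section $d\ge1$, and we prove that $r_n\ge r_n^D$ for all $n$.

\subsection{Estimates for deterministic arrivals}\label{sec:4.1}

Put $f_k(t)=\sum_{j=0}^kp_j(t)w^D_{k+1-j}$. Then $f_k(d)=w_k^D$ and
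$(\cA w^D)_k=\EE[f_k(\tau)]-f_k(d)$. For $n\ge1$, identity \eqref{2.3}
becomes
\begin{equation}\label{4.1}
(r_n-r_n^D)\,w^D_{n+1}=\EE[F(\tau)]-F(d),\qquad
F(t)=\sum_{k=1}^nG_n(k)f_k(t).
\end{equation}
The weights $G_n(k)$ belong to $A(x)$, while the functions $f_k$
depend only on $d$.

By \eqref{2.2}, $\sum_kf_k(t)z^k=\ee^{t(z-1)}/(\ee^{d(z-1)}-z)$. Put
$g_k(y)=f_k''(d-y)$ and $c_k=g_k(0)$. Then
\begin{equation}\label{4.2}
g(z,y):=\sum_{k\ge0}g_k(y)z^k
=\frac{(1-z)^2\ee^{(d-y)(z-1)}}{\ee^{d(z-1)}-z}.
\end{equation}
Since $g(z,y)=\ee^{y(1-z)}g(z,0)$, we have
\begin{equation}\label{4.3}
g_k(y)=\ee^yP_k(y),\qquad
P_k(y)=\sum_{j=0}^kc_{k-j}\frac{(-y)^j}{j!},
\end{equation}
and
\begin{equation}\label{4.4}
f_k''(d+y)=\sum_{j=0}^kp_j(y)c_{k-j},\qquad y\ge0.
\end{equation}
Write $h=\ee^d$. The identity $g(z,0)-zg(z,d)=(1-z)^2$ gives
\begin{equation}\label{4.5}
\begin{aligned}
c_0&=1,\qquad c_1=h-2,\qquad c_2=h^2-(d+2)h+1,\\
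c_3&=h^3-(2d+2)h^2+(\tfrac12d^2+2d+1)h.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:convex}
If $d\ge1.15$, then every $f_k$ is convex on $[0,\infty)$.
\end{lem}

\textit{Proof}. By \eqref{4.4} it is enough to show that $g_k\ge0$ on
$[0,d]$. This is true for $g_0(y)=\ee^y$. It is true for
$g_1(y)=\ee^y(\ee^d-2-y)$ because $\ee^d\ge d+2$ when $d\ge1.15$.
Integration of \eqref{4.2} gives
\[
\int_0^yg(z,s)\dd s+z\int_y^dg(z,s)\dd s=g(z,y)-(1-z).
\]
Thus $g_k(y)=\int_0^yg_k+\int_y^dg_{k-1}$ for $k\ge2$. If
$g_{k-1}\ge0$ on $[0,d]$, then $\ee^{-y}\int_0^yg_k$ is nondecreasing
there. Hence $\int_0^yg_k\ge0$, and so $g_k(y)\ge0$.\eop

For $d=1$ convexity fails, since $f_1''(0)=\ee(\ee-3)<0$. We bound the
negative parts by the classical expansion over the roots of the
characteristic equation. These roots can be expressed through the
branches of Lambert's function \cite{C}, and we derive the facts about
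them that are needed.

\begin{lem}\label{lem:roots}
If $1\le d\le1.15$, $0\le y\le d$ and $k\ge4$, then
\[
g_k(y)\ge-0.008\cdot6^{4-k}.
\]
\end{lem}

\textit{Proof}. Put $\Delta(z)=\ee^{d(z-1)}-z$ and $\zeta=d\cdot z$.
We first locate the nonreal zeros of $\Delta$, which occur in
conjugate pairs. Let $\zeta=\alpha+i\beta$, $\beta>0$, correspond to
such a zero. Comparing moduli and arguments in $\ee^{\zeta-d}=\zeta/d$
gives
\[
\alpha=\ln|\zeta|+d-\ln d,\qquad|\zeta|=\frac\beta{\sin\beta},\qquad
\alpha=\beta\cot\beta,
\]
where $\beta\in(2\pi m,2\pi m+\pi)$ for some integer $m\ge0$.
Therefore
\[
\psi(\beta):=\beta\cot\beta-\ln\frac\beta{\sin\beta}
=d-\ln d\in[1,1.02].
\]
On each of these intervals
\[
\psi'(\beta)=-\frac{(\beta-\sin\beta\cos\beta)^2+\sin^4\beta}
{\beta\sin^2\beta}<0,
\]
and $\psi(0+)=1$. So there is no zero with $m=0$, and at most one for
each $m\ge1$.

As $|\zeta|>2\pi$, we get $\alpha>2.83$ and
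$\cos\beta\le(1.02+\ln|\zeta|)/|\zeta|<1/2$. Thus
$\beta>2\pi m+\pi/3$. It follows that $|\zeta|>7.8$ for $m=1$, and
$|\zeta|>13.6+2\pi(m-2)$ for $m\ge2$. Summing over all nonreal zeros
and bounding the terms with $m\ge3$ by an integral, we obtain
\begin{equation}\label{4.6}
\sum|\zeta|^{-3}\le2\Big(\frac1{7.8^3}+\frac1{13.6^3}
+\frac1{4\pi\cdot13.6^2}\Big)<0.006.
\end{equation}
Every nonreal zero has $|z|>6$ and $\Re z>1$. It is simple, because
$\Delta'(z)=\zeta-1\ne0$ there.

Next, integrate $g(z,y)z^{-k-1}$ around the square
$\max(|\Re\zeta|,|\Im\zeta|)=(2m+1)\pi$. On its horizontal sides
$\ee^{d(z-1)}$ is real, so $|\Delta(z)|\ge|\Im z|\ge|z|/2$. On the
vertical sides $\ee^{d(z-1)}$ is exponentially small or exponentially
large, so $|\Delta(z)|\ge|z|/2$ there too when $m$ is large. Also
\[
|\ee^{(d-y)(z-1)}|\le1+|\ee^{d(z-1)}|\le1+|z|+|\Delta(z)|.
\]
Hence $g(z,y)=O(|z|^2)$ on the squares, and the integrals tend to
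zero. The singularity at $z=1$ is removable, so
\[
g_k(y)=\sum_{\Delta(z)=0,\ z\ne1}
\frac{(1-z)^2\ee^{(d-y)(z-1)}}{(1-\zeta)z^{k+1}}.
\]
There is a real zero other than $1$ only if $d>1$. It lies in $(0,1)$
and has $\Delta'(z)<0$, so its term is positive. For a nonreal zero,
$|\ee^{(d-y)(z-1)}|=|z|^{1-y/d}\le|z|$. Since $\Re z>1$, we also have
$|1-z|\le|z|$ and $|1-z|\le|z-1/d|=|1-\zeta|/d$. The modulus of its
term is therefore at most
\[
d^{-1}|z|^{1-k}\le6^{4-k}d^2|\zeta|^{-3}.
\]
The lemma follows from \eqref{4.6} and $1.15^2\cdot0.006<0.008$.\eop

For $k\le3$ we need only the averages that occur in Taylor's formula,
\[
I_k(x)=2\int_0^1(1-s)g_k(xs)\dd s.
\]
They satisfy $I_k(0)=c_k$ and
\begin{equation}\label{4.7}
f_k(d-x)-f_k(d)+xf_k'(d)=\tfrac12x^2I_k(x).
\end{equation}

\begin{lem}\label{lem:small}
If $1\le d\le1.15$ and $0\le x\le d$, then
\[
I_1(x)\ge0.46,\qquad I_2(x)\ge0.074,\qquad I_3(x)\ge0.
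\]
\end{lem}

\textit{Proof}. Let $J_k$ be the function $I_k$ for $d=1$, considered
on $[0,1.15]$. By \eqref{4.3} and \eqref{4.5}, for $1\le d\le1.15$ and
$0\le y\le1.15$,
\begin{align*}
\frac{\partial P_2}{\partial d}&=h(2h-3-d-y)>0,\\
\frac{\partial P_3}{\partial d}
&=h\Big[\tfrac12(2h-3-d-y)^2+h(h-2d)-\tfrac32\Big]>0,
\end{align*}
since $2h>5.3$ and $h(h-2d)\ge\ee(\ee-2)>3/2$. Together with
$P_1(y)=\ee^d-2-y$, this gives
\[
I_1\ge J_1+\ee(d-1),\qquad I_2\ge J_2,\qquad I_3\ge J_3.
\]
By \eqref{4.3},
\begin{equation}\label{4.8}
J_k(x)=\sum_{j\ge0}\frac{2x^j}{(j+2)!}
\sum_{i=0}^k(-1)^i\binom jic_{k-i},
\end{equation}
where now $c_0=1$, $c_1=\ee-2$, $c_2=\ee^2-3\ee+1$ and
$c_3=\ee^3-4\ee^2+\frac72\ee$.

All coefficients of $J_1$ except the constant term are negative, so
$J_1$ is decreasing and concave. In closed form,
$J_1(x)=2[\ee^x(\ee-x)-\ee-(\ee-1)x]/x^2$, whence $J_1(1)>0.468$ and
$J_1(1.15)>0.39$. Thus $I_1(x)\ge J_1(d)+\ee(d-1)$, and this concave
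function of $d$ exceeds $0.46$ at both ends of $[1,1.15]$.

The first coefficients of $J_2$ and $J_3$, rounded to five decimals,
are
\[
\begin{array}{c|rrrrrr}
&1&x&x^2&x^3&x^4&x^5\\ \hline
J_2&.23421&-.16136&-.01686&.01799&.00934&.00264\\
J_3&.04330&-.06364&.02443&.00826&-.00162&-.00157
\end{array}
\]
The later coefficients of $J_2$ are positive. Hence
\[
J_2(x)\ge.2342-.1614x-.0169x^2+.0179x^3+.0093x^4+.0026x^5.
\]
This polynomial decreases on $[0,1.15]$, because the positive terms of
its derivative add up to less than $0.16$ there. Its value at $1.15$
exceeds $0.074$.

For $k=3$ and $j\ge6$, the inner sum in \eqref{4.8} is at least
$-\binom j3$. The numbers $2\binom j31.15^{j-3}/(j+2)!$, $j\ge6$,
start below $0.00151$ and have successive ratios below $1/4$. Their
sum is therefore less than $0.0021$, and
\[
J_3(x)\ge(.0432-.0637x+.0244x^2)+x^3(.0082-.0017x-.0016x^2-.0021).
\]
The first bracket has negative discriminant, and the second is
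positive on $[0,1.15]$.\eop

\subsection{Crossing probabilities near the critical
load}\label{sec:4.2}

For $1\le d\le1.15$ we distinguish two cases, according to the size of
$b_0=r_1$. When $b_0$ is small, the weights $G_n(k)$ cannot grow fast
enough for the negative terms in Lemma \ref{lem:roots} to matter.

\begin{lem}\label{lem:caseB}
If $1\le d\le1.15$ and $b_0\le1.05-0.4d$, then $r_n\ge r_n^D$ for all
$n\ge1$.
\end{lem}

\textit{Proof}. From $\sum_ja_j=1$, $\sum_jja_j=d$ and $a_1\le1/\ee$
we get
\[
\sum_{j\ge2}b_j=1-b_0,\qquad
\sum_{j\ge2}(j-1)b_j=b_0+\frac{d-1}{1-a_1}\le b_0+1.6(d-1).
\]
Consequently,
\begin{align*}
2b_2+b_3&\ge\sum_{j\ge2}(4-j)b_j\ge3-4b_0-1.6(d-1)\ge0.4,\\
3b_2+2b_3+b_4&\ge\sum_{j\ge2}(5-j)b_j\ge4-5b_0-1.6(d-1)\ge0.75.
\end{align*}
Put $S_m=\sum_{j=2}^m6^{j-1}b_j$, with $S_1=0$. The first inequality
gives $S_3\ge1.2$. Further,
\[
S_4-12(3b_2+2b_3+b_4)+6.8b_1
=\frac{\EE[\tau\ee^{-\tau}(6.8-15\tau+2\tau^2+8.5\tau^3)]}{1-a_1}.
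\]
The cubic is positive on $[0,\infty)$: its minimum, at
$(\sqrt{1546}-4)/51$, exceeds $0.19$. Since $b_1\le1/(\ee-1)$, we
obtain $S_m\ge S_4\ge9-6.8/(\ee-1)>5$ for $m\ge4$.

Now let $H$ be any nonnegative sequence with finite support that
satisfies \eqref{2.4}. Multiplying \eqref{2.4} by $6^{-k}$ and summing
over $k\ge1$ gives $\sum_{m\ge1}6^{-m}(S_m-1)H(m)\le0$. By the bounds
on $S_m$,
\[
\sum_{m\ge4}6^{4-m}H(m)\le54H(1)+9H(2).
\]
Lemmas \ref{lem:roots} and \ref{lem:small} then give, for
$0\le x\le d$,
\begin{equation}\label{4.9}
\sum_{k\ge1}H(k)I_k(x)\ge(0.46-0.432)H(1)+(0.074-0.072)H(2)\ge0.
\end{equation}

We deduce that the function $F$ in \eqref{4.1} lies above its tangent
at $d$. On $[0,d]$ this follows from \eqref{4.7} and \eqref{4.9} with
$H=G_n$. For $y\ge0$, formula \eqref{4.4} gives
\[
F''(d+y)=\sum_{j\ge0}p_j(y)\Big[G_n(j)+\sum_{k\ge1}G_n(k+j)c_k\Big].
\]
Each shifted sequence $H(k)=G_n(k+j)$ also satisfies \eqref{2.4}. By
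\eqref{4.9} with $x=0$, every bracket is nonnegative, so $F$ is convex
on $[d,\infty)$. Thus $F(t)\ge F(d)+F'(d)(t-d)$ for all $t\ge0$.
Taking expectations gives $\EE[F(\tau)]\ge F(d)$, and \eqref{4.1}
completes the proof.\eop

When $b_0$ is large, a simple sequence separates $r_n$ from $r_n^D$.

\begin{lem}\label{lem:caseA}
If $1\le d\le1.15$ and $b_0\ge1.05-0.4d$, then $r_n\ge r_n^D$ for all
$n\ge1$.
\end{lem}

\textit{Proof}. Let $\ell$ be the least positive root of
$z=\ee^{d(z-1)}$, and put $\sigma=\sqrt\ell$. If $d=1$, then
$\ell=1$. Otherwise $d=-\ln\ell/(1-\ell)$, which is a decreasing
function of $\ell$. Since $4\ln(4/3)>1.15$ and
$-2\ln\sigma\le\sigma^{-1}-\sigma$, we have in both cases
\[
3/4\le\ell\le1,\qquad d\le1/\sigma.
\]
Define
\[
V(x)=\frac{\sigma^{-2x}-\sigma}{1-\sigma}\quad(\sigma<1),\qquad
V(x)=2x+1\quad(\sigma=1),
\]
and let $v_k=V(k)=\sum_{i=0}^{2k}\sigma^{-i}$ for $k\ge1$. The
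function $V$ is increasing and convex, and $V(-1/2)=0$. We show that
\begin{equation}\label{4.10}
r_n^D\le v_n/v_{n+1}\le r_n.
\end{equation}
We have $\EE[V(k+1-N)]\ge V(k)$. For $d=1$ this follows from
$\EE[N]=1$, and for $d>1$ from $a(\ell)\ge\ee^{d(\ell-1)}=\ell$. Hence
\begin{equation}\label{4.11}
(\cA v)_k\ge-\EE[V(k+1-N);\,N>k],\qquad k\ge1,
\end{equation}
with equality for deterministic arrivals.

Consider deterministic arrivals first. For $k\ge1$ we have
$p_{k+1+i}(d)/p_{k+1}(d)\le2d^i/(i+2)!$, and
\[
\sum_{i\ge1}(2i-1)\frac{2\cdot1.15^i}{(i+2)!}=0.883\ldots<1.
\]
Thus $\sum_{i\ge0}(2i-1)p_{k+1+i}(d)\le0$, that is,
$\EE[k+1-N\mid N>k]\ge-1/2$. By Jensen's inequality the right side of
\eqref{4.11} is nonpositive. Identity \eqref{2.3} for deterministic
arrivals now gives the first inequality in \eqref{4.10}.

Return to $A(x)$. We have $V(0)=1$, $-V(-1)=\sigma>0.86$ and
$-V(-2)=\sigma+\sigma^2+\sigma^3>2.25$. So \eqref{4.11} gives
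\[
(\cA v)_k\ge-a_{k+1}+0.86a_{k+2}+2.25a_{k+3}.
\]
Let $k\ge2$, $t\ge0$ and $x=t/(k+1)$. Then $p_{k+1}(t)=xp_k(t)$,
$p_{k+2}(t)\ge\frac34x^2p_k(t)$ and
$p_{k+3}(t)\ge\frac9{20}x^3p_k(t)$. Therefore
\[
-p_{k+1}(t)+0.86p_{k+2}(t)+2.25p_{k+3}(t)
\ge(-x+0.64x^2+x^3)p_k(t)\ge-\tfrac14p_k(t),
\]
where we used $x^3\ge0.48x-0.128$ and $0.64x^2\ge0.52x-0.106$. It
follows that
\begin{equation}\label{4.12}
(\cA v)_k\ge-\tfrac14(1-a_1)b_k,\qquad k\ge2.
\end{equation}
For $k=1$, observe that
\[
1-\frac{v_1}{v_2}=\frac{1+\sigma}{1+\sigma+\dots+\sigma^4}
\ge\frac2{5\sigma}\ge0.4d.
\]
The first inequality here is equivalent to
$(1-\sigma)(2\sigma^3+4\sigma^2+\sigma-2)\ge0$. By the assumption on
$b_0$, we get $b_0-v_1/v_2\ge0.05$. Since $v_2\ge5$,
\begin{equation}\label{4.13}
(\cA v)_1=(1-a_1)(b_0v_2-v_1)\ge\tfrac14(1-a_1).
\end{equation}
Substitute \eqref{4.12} and \eqref{4.13} in \eqref{2.3}, and use
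\eqref{2.4} with $k=1$:
\[
r_nv_{n+1}-v_n\ge\frac{1-a_1}4
\Big[G_n(1)-\sum_{k\ge2}b_kG_n(k)\Big]\ge0.
\]
This is the second inequality in \eqref{4.10}.\eop

\subsection{The extremal property of deterministic
arrivals}\label{sec:4.3}

\begin{thm}\label{th:main}
Let $A(x)$ be any interarrival distribution with load $\rho\le1$. Then
for all $n\ge0$ we have $r_n\ge r_n^D$ and
\[
L_n\ge_{st}L_n^D.
\]
For any given $n$, the variables $L_n$ and $L_n^D$ have the same
distribution only if $A(x)$ is deterministic.
\end{thm}

\textit{Proof}. We have $r_0=\EE[\ee^{-\tau}]\ge\ee^{-d}=r_0^D$, with
strict inequality unless $\tau$ is constant. Let $n\ge1$. If
$d\ge1.15$, then $r_n\ge r_n^D$ by \eqref{4.1}, Lemma \ref{lem:convex}
and Jensen's inequality. If $1\le d\le1.15$, then one of Lemmas
\ref{lem:caseB} and \ref{lem:caseA} applies. Both assertions about
$L_n$ now follow from \eqref{2.5}.\eop

Combining Theorems \ref{th:upper} and \ref{th:main}, for $\rho\le1$
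and $A(x)$ in the class NBUE (NWUE) we obtain
\[
L_n^D\le_{st}L_n\le_{st}L_n^M\qquad
\Big(L_n^D\le_{st}L_n^M\le_{st}L_n\Big).
\]
In the NBUE case the means satisfy
\[
\frac1{w^D_{n+1}-w^D_n}\le\EE[L_n]\le\rho^{n+1},
\]
and the left inequality holds for every $A(x)$ with $\rho\le1$. For
$\rho=1$ and $n=0,1,2$, the left side is approximately $0.582$,
$0.512$ and $0.501$. By the renewal theorem applied to \eqref{3.2}, it
tends to $\sum_jj\bar a_j^D=1/2$.

The same comparison applies to the queue length and to the busy cycle.

\begin{cor}\label{cor:queue}
If $\rho\le1$, then $q_n\ge_{st}q_n^D$ for every $A(x)$ and every $n$,
and deterministic arrivals minimize the mean length of a busy cycle
for given $\lambda$ and $\mu$. If in addition $A(x)$ is NBUE (NWUE),
then $q_n\le_{st}q_n^M$ ($q_n\ge_{st}q_n^M$).
\end{cor}

\textit{Proof}. The stochastic inequalities follow from \eqref{2.6}
and Theorems \ref{th:upper} and \ref{th:main}. The mean number of
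arrivals in a cycle is $1/\PP[q_n=0]=1/(1-r_n)$. By Wald's identity,
the mean length of a cycle is $d/(1-r_n)$.\eop

The crossing probabilities also have a meaning for the other system
studied in \cite{A05}, the $M/GI/1/n$ queue. There the condition on
the load is reversed.

\begin{cor}\label{cor:dual}
Among all $M/GI/1/n$ queues with a given load at least one, the
probability of a loss during a busy period is largest for
deterministic service times, for every $n$. Equivalently, at such a
load deterministic service stochastically maximizes the supremum of
the queue length over a busy period of the first-come-first-served
$M/GI/1$ queue.
\end{cor}

\textit{Proof}. Take the arrival rate to be $1$ and let $\tau$ be the
service time, so that $d\ge1$ is the load. For $n=0$ the probability
of no loss is $a_0=r_0$. Let $n\ge1$. A service that starts with $X$
customers present causes a loss if and only if $X+N>n+1$, and
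otherwise it leaves $X-1+N$ customers. So $n+1-X$ moves as the chain
of Section \ref{sec:2} started at $n$, and there is no loss exactly
when that chain reaches $n+1$ before $0$. This has probability
$r_n\ge r_n^D$. The same event says that the queue with unlimited
waiting room never holds more than $n+1$ customers during the busy
period.\eop

The load conditions in both corollaries are needed. If $d<1$, then
$w_n\to1/(1-d)$ for every distribution, by \eqref{3.2}. Since
$1-r_n=u_n/w_{n+1}$ for $n\ge1$, Theorem \ref{th:over} gives
$r_n^M<r_n^D$ for all large $n$. Corollary \ref{cor:dual} may be
compared with the result of Koole, Nuyens and Righter \cite{KNR} for
preemptive last-come-first-served disciplines, under which more
variable service times give a smaller maximum queue length. For the
first-come-first-served discipline that monotonicity fails, as the
example in Remark \ref{rem:cx} shows, but deterministic service is
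still extremal when the load is at least one.

\end{document}
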